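# EXACT MINIMAX LARGE DEVIATIONS IN THE SEQUENTIAL MAXIMIZATION OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

A Hölder function of order $\gamma\le1$ is observed in Gaussian noise at $n$ sequentially chosen points. On the circle we find, at fixed thresholds, the exact minimax large-deviations exponents of the cumulative regret and of the error in estimating the maximum. For the latter, sequential design is strictly better than every fixed design. On the circle or an interval we also obtain the exact constant in the minimax $(1-\delta)$-quantile of the regret, whenever $\delta\to0$ and $\log(1/\delta)=o(n)$. In the Lipschitz case this quantile is $(1+o(1))(3L\sigma^2n^2\log(1/\delta))^{1/3}$. For finding a nearly optimal point we obtain the exact constant in every dimension, as the threshold and the error probability tend to zero. The formula for the cumulative regret is shown to fail in dimension seven.

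*Key words and phrases.* Nonparametric regression, sequential design, continuum-armed bandit, large-deviations probabilities, minimax risk, exact asymptotics.

## 1. Introduction.

Suppose that we observe

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{1}$$

where the $\xi_i$ are independent $N(0,\sigma^2)$ variables. The statistician chooses $X_i$ after seeing the earlier observations, and may randomize. The domain is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or the cube $[0,1]^d$, with the usual distance $|x-t|$. For known $0<\gamma\le1$ and $L>0$, the function $f$ lies in

$$\Sigma=\{f:|f(x)-f(t)|\le\omega(|x-t|)\},\qquad\omega(r)=Lr^\gamma .$$

Write $M(f)=\max f$ and $\bar Y=n^{-1}\sum Y_i$. We study four losses:

$$D_1=M(f)-\bar Y,\quad D_2=M(f)-\frac1n\sum_{i=1}^nf(X_i),\quad D_3=|\hat M-M(f)|,\quad D_4=M(f)-f(\hat X).$$

Here $nD_1$ and $nD_2$ are the realized regret and the pseudo-regret of the continuum-armed bandit, $\hat M$ is an estimator of the maximum, and $\hat X$ is a recommended point. The minimax risks are

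$$\beta_n^{(k)}(c)=\inf\,\sup_{f\in\Sigma}\frac1n\log P_f(D_k>c),\qquad k=1,\dots,4,\tag{2}$$

with the infimum over all sequential designs and terminal decisions.

The answers involve the function $\psi_a(x)=(a-\omega(|x|))_+$ on $\mathbb T^d$ and the quantities

$$\mu(a)=\int\psi_a,\qquad s(a)=\Big(\int\psi_a^2\Big)^{1/2},\qquad I(a)=\frac{s(a)^2}{2\sigma^2}.$$

Note that $\mu(a)<s(a)$. If $a\le L2^{-\gamma}$ and $v_d$ is the volume of the unit ball, then

$$I(a)=\frac{v_d\,\gamma^2\,a^{2+d/\gamma}}{(d+\gamma)(d+2\gamma)\,\sigma^2L^{d/\gamma}}.\tag{3}$$

Criterion (2) comes from Korostelev (1996). For an equidistant design on the line, he showed that (3) with $d=1$ is the minimax exponent for estimating $f$ at a point or in the sup-norm. Puhalskii and Spokoiny (1998) developed a general theory of such risks for a given sequence of experiments. We ask what happens when the experiment is chosen as the data arrive and the target is the maximum.

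For this problem the minimax theory has concerned rates. The bandit version is due to Agrawal (1995). The order $n^{(\gamma+1)/(2\gamma+1)}$ of its regret in one dimension was found, up to logarithms, by Kleinberg (2004) and Auer, Ortner and Szepesvári (2007); see also Bubeck, Stoltz and Yu (2011). Wang, Balakrishnan and Singh (2018) and Paquier et al. (2026) give optimization rates for smoother classes. For finitely many arms, Gerchinovitz and Lattimore (2016) and Simchi-Levi, Zheng and Zhu (2023) study the order of the tail of the regret. Zhao (2026) obtains the exact asymptotic complexity of an individual Lipschitz function when the sample size may be random. We know of no earlier exact minimax constant for the regret over a Hölder class.

With a fixed sample size, exact exponents are scarce even in finite problems. Sequential design does not help in testing two simple hypotheses [Hayashi (2009)]. It can help when there are more, and the general results are then bounds or implicit characterizations [Nitinawarat, Atia and Veeravalli (2013) and Komiyama, Tsuchiya and Honda (2022)].

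In Section 2 we find the limits of $\beta_n^{(1)}(c)$ and $\beta_n^{(2)}(c)$ on the circle. The first is Korostelev's constant. Section 3 treats estimation of the maximum on the circle. In Section 4 the threshold tends to zero, which gives the minimax quantiles of the regret on the circle and on an interval. Section 5 deals with several dimensions, and Section 6 contains concluding remarks.

Our designs combine exponential weights with a kernel that depends on the current weights, an idea used for convex bandits by Bubeck, Lee and Eldan (2017). The kernel acts on ranks, as in the estimator of Yang (1981). The main point is Lemma 1: whatever the weights are, the variance and the average bias of this rank estimator are essentially bounded by those of Korostelev's estimator. The lemma plays the part of the information ratio bounds of Russo and Van Roy (2016), and its constant is sharp.

## 2. Asymptotic minimaxity of the regret on the circle.

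**THEOREM 1.** *Let the domain be $\mathbb T$.*

(i) *For every $c>0$,*
$$\lim_{n\to\infty}\beta_n^{(1)}(c)=-I(c).$$

(ii) *Let $0<c<\bar c=L2^{-\gamma}/(1+\gamma)$, and let $a$ solve $a-\mu(a)=c$. Then*
$$\lim_{n\to\infty}\beta_n^{(2)}(c)=-\frac{s(a)^2-\mu(a)^2}{2\sigma^2}.$$

The function $a-\mu(a)=\int\min(a,\omega(|x|))\,dx$ increases strictly from $0$ to $\bar c$ on $[0,L2^{-\gamma}]$, so $a$ is well defined. For $c>\bar c$ and large $n$, the equidistant design gives $D_2\le c$ with certainty.

Lemmas 1 and 2 give the upper bounds, and Lemmas 3–5 the lower bounds. Let $q$ be a square integrable probability density on $[-1/2,1/2]$, with $L_2$-norm $\|q\|\ge1$. Put $B(q)=\int q(z)\omega(|z|)\,dz$.

**LEMMA 1.** *Let $\pi$ be a probability distribution with positive masses on a finite set $T\subset\mathbb T$, and let $m\ge1$. There are points $x_1,\dots,x_m\in T$ and weights $w_j(t)\ge0$ such that, for all $t\in T$ and $j\le m$,*

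$$\sum_jw_j(t)=1,\qquad\sum_t\pi(t)w_j(t)=\frac1m,\tag{4}$$

$$m\sum_jw_j(t)^2\le\|q\|^2,\tag{5}$$

$$\sum_{t,j}\pi(t)w_j(t)\,\omega(|x_j-t|)\le B(q)+\omega(1/m).\tag{6}$$

PROOF. Identify $\mathbb T$ with $[0,1)$, and let $Q:[0,1)\to T$ be the quantile function of $\pi$. Extend it by $Q(u+1)=Q(u)+1$. The extension is nondecreasing on $\mathbb R$, and hence

$$\int_0^1|Q(u+z)-Q(u)|\,du=|z|.\tag{7}$$

Let $U$ be uniform on $[0,1)$, and let $Z$ be independent of $U$ with density $q$. Then $V=U+Z \pmod 1$ is uniform. Define

$$J=\lfloor mV\rfloor+1,\qquad x_j=Q\Big(\frac{j-1}m\Big),\qquad w_j(t)=P\big(J=j\mid Q(U)=t\big).$$

Since $Q(U)$ has law $\pi$ and $J$ is uniform, (4) holds.

Given $U$, the density of $V$ is a rotation of $q$. The Cauchy–Schwarz inequality gives $m\sum_jP(J=j\mid U)^2\le\|q\|^2$, and (5) follows by Jensen's inequality.

The left side of (6) is $E\,\omega(|x_J-Q(U)|)$. As $\omega$ is increasing and subadditive, this is at most

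$$E\,\omega(|Q(U+Z)-Q(U)|)+E\,\omega\big(Q(V)-Q(V-1/m)\big).$$

Condition on $Z$ in the first term. Concavity of $\omega$ and (7) then bound the two terms by $B(q)$ and $\omega(1/m)$. □

We use the standard inequality for exponential weights [Cesa-Bianchi and Lugosi (2006), Section 2.2]. Let $g_1,\dots,g_R$ be any functions on a set of $m$ points, let $\eta>0$, and let $\pi_r\propto\exp(\eta\sum_{r'<r}g_{r'})$. Write $\pi_r(g)$ for the mean of $g$ under $\pi_r$ and $\operatorname{osc}g=\max g-\min g$. Then

$$\max_t\sum_{r\le R}g_r(t)\le\sum_{r\le R}\pi_r(g_r)+\frac{\log m}\eta+\frac\eta8\sum_{r\le R}(\operatorname{osc}g_r)^2.\tag{8}$$

This follows by applying Hoeffding's lemma to each factor of $\prod_r\pi_r(e^{\eta g_r})=m^{-1}\sum_t\exp(\eta\sum_rg_r(t))$. Also, since $E\exp(\xi_i^2/4\sigma^2)\le\sqrt2$,

$$P\Big(\sum_{i\le n}\xi_i^2>x\Big)\le2^{n/2}e^{-x/(4\sigma^2)}.\tag{9}$$

*The design.* Take $m=\lceil n^{1/3}\rceil$, $\eta=n^{-1/3}$ and $T=\{0,1/m,\dots,(m-1)/m\}$. There are $R=\lfloor n/m\rfloor$ rounds. In round $r$, apply Lemma 1 to $\pi_r$, take one observation $Y_{rj}$ at each of the resulting points $x_{rj}$, and set

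$$g_r(t)=\sum_jw_{rj}(t)\big(Y_{rj}+\omega(|x_{rj}-t|)\big).\tag{10}$$

The last $n-mR$ observations are taken anywhere.

**LEMMA 2.** *Under this design, for each $f\in\Sigma$ there are random coefficients $u_i$, each determined before $Y_i$ is observed, with $\sum u_i=n$ and $\sum u_i^2\le n\|q\|^2$, such that*

$$D_1\le B(q)+\varepsilon_n-\frac1n\sum u_i\xi_i,\qquad D_2\le B(q)+\varepsilon_n-\frac1n\sum(u_i-1)\xi_i$$

*on the event $\{\sum\xi_i^2\le n^{7/6}\}$. The numbers $\varepsilon_n$ tend to zero and do not depend on $f$.*

PROOF. Choose $t^*\in T$ with $f(t^*)\ge M(f)-\omega(1/m)$. The Hölder condition gives

$$g_r(t^*)\ge f(t^*)+\sum_jw_{rj}(t^*)\xi_{rj}.$$

By (4) and (6),

$$\pi_r(g_r)\le\frac1m\sum_jY_{rj}+B(q)+\omega(1/m).$$

The numbers $f(x_{rj})+\omega(|x_{rj}-t|)$ lie within $L$ of $M(f)$. Hence, by (5),

$$(\operatorname{osc}g_r)^2\le8L^2+8\|q\|^2m^{-1}\sum_j\xi_{rj}^2 .$$

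Insert these three bounds in (8) and multiply by $m$. With $u_{rj}=mw_{rj}(t^*)$ we obtain

$$\sum_{r,j}\big(M(f)-Y_{rj}\big)\le n\big(B(q)+2\omega(1/m)\big)-\sum_{r,j}u_{rj}\xi_{rj}+\frac{m\log m}\eta+\eta\Big(nL^2+\|q\|^2\sum_i\xi_i^2\Big).$$

The last two terms are $O(n^{5/6})$ on the stated event. For each of the fewer than $m$ remaining observations, put $u_i=1$ and use $M(f)-Y_i\le L-\xi_i$. This proves the bound on $D_1$. The bound on $D_2$ follows from $D_2=D_1+n^{-1}\sum\xi_i$, and the properties of the $u_i$ from (4) and (5). □

The next two lemmas hold on $\mathbb T^d$ for every $d$ and every design. The likelihood ratio in (1) does not involve the rule that selects the points:

$$\log\frac{dP_f}{dP_y}=\frac1{\sigma^2}\sum_i(f-y)(X_i)\big(Y_i-y(X_i)\big)-\frac1{2\sigma^2}\sum_i(f-y)^2(X_i).\tag{11}$$

**LEMMA 3.** *Let $f_t=\psi_a(\cdot-t)$ and $b=nI(a)$. For every event $A$,*

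$$\sup_tP_{f_t}(A)\ge\big(P_0(A)-\tfrac14\big)e^{-b-\sqrt{8b}}.$$

*The same lower bound holds for the probability of $A$ under the constant function $-s(a)$.*

PROOF. Put $\Lambda_t=dP_{f_t}/dP_0$ and $H=\{|\bar Y|\le2\sigma/\sqrt n\}$, so that $P_0(H)\ge3/4$. The integrals of $f_t(x)$ and $f_t(x)^2$ over $t$ do not depend on $x$. Thus, on $H$,

$$\int\log\Lambda_t\,dt=\frac{n\mu(a)\bar Y}{\sigma^2}-b\ge-b-\sqrt{8b}.\tag{12}$$

Now use $\int P_{f_t}(A)\,dt\ge E_0[1_{A\cap H}\int\Lambda_t\,dt]$ and Jensen's inequality. For the constant function, the log-likelihood ratio is $-ns(a)\bar Y/\sigma^2-b$, which has the same lower bound on $H$. □

**LEMMA 4.** *Let $y\in\Sigma$, and let $\mathcal F\subset\Sigma$ be finite. Suppose that events $A_f$, $f\in\mathcal F$, satisfy $P_y(\bigcup A_f)\ge1/2$ and that $\sum_i(f-y)^2(X_i)\le nv$ on $A_f$. Then*

$$\max_{f\in\mathcal F}P_f(A_f)\ge\exp\Big(-\frac{nv}{2\sigma^2}-C\sqrt n\Big),$$

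*where $C$ depends only on $y$, $\mathcal F$ and $\sigma$.*

PROOF. Some $f$ has $P_y(A_f)\ge1/(2|\mathcal F|)$. Under $P_y$ the first sum in (11) is a martingale with variance $O(n)$. By Chebyshev's inequality it is at least $-C'\sqrt n$ outside an event of probability $1/(4|\mathcal F|)$. Integrate the likelihood ratio over the rest of $A_f$. □

**LEMMA 5.** *For every $a>0$ and every probability measure $\nu$ on $\mathbb T$ there is $f\in\Sigma$ with*

$$M(f)=a-\mu(a),\qquad\int f\,d\nu=0,\qquad\int f^2\,d\nu\le s(a)^2-\mu(a)^2 .$$

PROOF. Let $G$ be a continuous periodic function whose distributional second derivative is $\nu$ minus Lebesgue measure. Let $t$ maximize $G$. For $0\le r\le1/2$,

$$\int(r-|x-t|)_+\,\nu(dx)-\int(r-|x|)_+\,dx=G(t+r)+G(t-r)-2G(t)\le0 .$$

A continuous convex nonincreasing function on $[0,1/2]$ is a constant plus a nonnegative mixture of the functions $(r-\cdot)_+$. Applying this to $-\min(z,\omega(\cdot))$ gives

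$$\int\min\big(z,\omega(|x-t|)\big)\,\nu(dx)\ge z-\mu(z),\qquad z\ge0.\tag{13}$$

Put $c=a-\mu(a)$. By (13) and continuity there is $a'\le a$ such that $W=\min(a',\omega(|x-t|))$ has mean $c$ under $\nu$. The variable $W_0=\min(a,\omega(|x|))$ has mean $c$ under Lebesgue measure, and its variance is $s(a)^2-\mu(a)^2$.

We have $E\min(W,z)\ge E\min(W_0,z)$ for all $z\ge0$. For $z\le a'$ this is (13), and for $z>a'$ the left side equals $c$. As the means agree, $E(W-z)_+\le E(W_0-z)_+$. Integration over $z\ge0$ yields $EW^2\le EW_0^2$. Take $f=c-W$. □

PROOF OF THEOREM 1. For the upper bounds use $q=\psi_a/\mu(a)$. Since $\omega(|z|)=a-\psi_a(z)$ wherever $\psi_a(z)>0$, we have, omitting the argument $a$,

$$B(q)=a-s^2/\mu,\qquad\|q\|^2=s^2/\mu^2.\tag{14}$$

If predictable coefficients satisfy $\sum u_i^2\le V$, the exponential martingale gives

$$P\Big(-\sum u_i\xi_i>x\Big)\le e^{-x^2/(2\sigma^2V)},\qquad x>0.$$

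By (9), the event excluded in Lemma 2 has superexponentially small probability. In (i) take $a=c$. Lemma 2 then yields the exponent

$$\frac{(c-B(q))^2}{2\sigma^2\|q\|^2}=I(c).$$

In (ii) we have $c-B(q)=(s^2-\mu^2)/\mu$ and $\sum(u_i-1)^2\le n(s^2-\mu^2)/\mu^2$. The exponent is therefore $(s^2-\mu^2)/(2\sigma^2)$.

For the lower bound in (i), apply Lemma 3 with $a>c$ and $A=\{\bar Y\le0\}$. Here $P_0(A)=1/2$, and $D_1>c$ on $A$ under every $f_t$. Letting $a\downarrow c$, we see that every design satisfies

$$\sup_{f\in\Sigma}P_f(D_1>c)\ge\tfrac14\exp\big(-nI(c)-\sqrt{8nI(c)}\big).\tag{15}$$

In (ii), fix $a_1>a$ and $v>s(a_1)^2-\mu(a_1)^2$. The functions supplied by Lemma 5 for $a_1$ form a totally bounded set in the sup-norm. So there is a finite $\mathcal F\subset\Sigma$ that contains, for each $\nu$, a function with

$$M(f)-\int f\,d\nu>c,\qquad\int f^2\,d\nu\le v.$$

Let $A_f$ be the event that these two inequalities hold for the empirical distribution $\nu$ of the $X_i$. These events cover the sample space. Apply Lemma 4 with $y=0$, and let $a_1\downarrow a$ and $v\to s(a)^2-\mu(a)^2$. □

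EXAMPLE. Let $\gamma=1$. For $c\le L/2$, the limit in (i) is $-c^3/(3L\sigma^2)$. For $c=a-a^2/L$ with $0<a<L/2$, the limit in (ii) is $-a^3/(3L\sigma^2)+a^4/(2L^2\sigma^2)$.

## 3. Asymptotic minimaxity in estimating the maximum.

**THEOREM 2.** *Let the domain be $\mathbb T$, let $c>0$, and let $a$ solve $a+s(a)=2c$. Then*

$$\lim_{n\to\infty}\beta_n^{(3)}(c)=-I(a).$$

*If only nonrandom designs are allowed, the limit is $-I(2c)/4$. The ratio $4I(a)/I(2c)$ of the two exponents exceeds $1$ for every $c$ and tends to $4$ as $c\to0$.*

PROOF. Use the design of Section 2 with $q=\psi_a/\mu(a)$, and put

$$\hat M=\bar Y+a-c .$$

The event $\hat M<M(f)-c$ is the event $D_1>a$. The event $\hat M>M(f)+c$ implies $n^{-1}\sum\xi_i>2c-a=s(a)$. Each has probability at most $\exp(-nI(a)+o(n))$, uniformly in $f$.

Conversely, take $a_1>a$, any estimator $\hat M$, and $A=\{\hat M<a_1-c\}$. On $A$ the error exceeds $c$ for every translate of $\psi_{a_1}$. On the complement it exceeds $c$ for the constant function $-s(a_1)$. One of the two events has $P_0$-probability at least $1/2$. By Lemma 3, with $a_1\downarrow a$,

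$$\sup_{f\in\Sigma}P_f(D_3>c)\ge\tfrac14\exp\big(-nI(a)-\sqrt{8nI(a)}\big).\tag{16}$$

Now let the design be nonrandom, and take $a_1>2c$. By averaging, some translate $f$ of $\psi_{a_1}$ has $\sum f(X_i)^2\le ns(a_1)^2$. Any test between $0$ and $f$ has an error probability of at least $\Phi(-\sqrt n\,s(a_1)/2\sigma)$, where $\Phi$ is the standard normal distribution function. So the exponent is at most $I(2c)/4$.

To attain it, take $X_i=i/n$ and $q=\psi_{2c}/\mu(2c)$. Form the kernel estimates $\hat f_k$ of $f(k/n)$ with weights proportional to $\psi_{2c}((i-k)/n)$ and summing to one. Their variances are $(1+o(1))\sigma^2\|q\|^2/n$. Their means are at most $M(f)$, and the largest mean is at least $M(f)-B(q)-o(1)$. The estimator $\max_k\hat f_k+B(q)/2$ thus has error at most

$$B(q)/2+o(1)+\max_k|\hat f_k-E_f\hat f_k|.$$

By a union bound and (14), its exponent is at least $(c-B(q)/2)^2/(2\sigma^2\|q\|^2)=I(2c)/4$.

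Finally, $\psi_{2c}\le\psi_a+s(a)$, so $s(2c)^2\le2s(a)^2+2s(a)\mu(a)<4s(a)^2$. As $c\to0$ we have $s(a)=o(a)$. Hence $a\sim2c$, and the ratio tends to $4$ by (3). □

The fixed-design statement is included for comparison. For traditional risks, an exact constant for estimating the maximum without sequential design was obtained by Lepski (1993).

## 4. Asymptotic minimaxity for small thresholds.

**THEOREM 3.** *Let the domain be $\mathbb T$ or $[0,1]$. If $c=c_n\to0$ and $nI(c_n)\to\infty$, then*

$$\beta_n^{(k)}(c_n)=-(1+o(1))\,I(c_n),\qquad k=1,2 .$$

Here $nI(c_n)$ may grow arbitrarily slowly, so we cannot afford a grid of growing size in (8). We run the design of Section 2 separately in short blocks, each with a grid of fixed size. The blocks are selected by upper confidence bounds, in the manner of Lai and Robbins (1985). We first need Lemma 1 on an interval.

**LEMMA 6.** *Let $\pi$ have positive masses on a finite subset $T$ of an interval of length $\ell$. Let $q$ vanish outside $[-1/N,1/N]$, where $N\ge2$. There are $x_1,\dots,x_m\in T$ and $w_j(t)\ge0$ that satisfy (4) and*

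$$m\sum_{t,j}\pi(t)w_j(t)^2\le\Big(1+\frac2N\Big)\|q\|^2,$$

$$\sum_{t,j}\pi(t)w_j(t)\,\omega(|x_j-t|)\le\int q(z)\omega(\ell|z|)\,dz+\omega(\ell/m).$$

PROOF. Extend the quantile function $Q:[0,1]\to T$ to an even function of period $2$. Let $U$ be uniform on $[-1,1]$, let $Z$ be independent with density $q$, and let $V$ be the distance from $U+Z$ to $2\mathbb Z$. Then $V$ is uniform on $[0,1]$ and $Q(V)=Q(U+Z)$. Define $J$, $x_j$ and $w_j$ as in Lemma 1, so that (4) holds.

The variation of $Q$ over a period is at most $2\ell$, which gives $E|Q(U+z)-Q(U)|\le\ell|z|$. Also $E|Q(V)-x_J|\le\ell/m$. The second inequality follows as before.

Given $U$, the density of $V$ has squared norm $\|q\|^2$ if $1/N\le|U|\le1-1/N$. Otherwise its squared norm is at most $2\|q\|^2$, because the folding is at most two-to-one. Averaging over $U$ gives the first inequality. □

PROOF OF THEOREM 3. A function in $\Sigma$ on the circle is also in $\Sigma$ on the interval. So (15) gives the lower bound for $D_1$ in both cases, and it suffices to prove the upper bound on $[0,1]$.

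Fix integers $N,m\ge2$. Below, $C$ and the constants implied by $\asymp$ depend only on $N,m,\gamma,L,\sigma$. Write $\mu=\mu(c)$, $s=s(c)$ and

$$b=nI(c),\qquad h=(c/L)^{1/\gamma},\qquad K=\lfloor1/(Nh)\rfloor,\qquad\ell=1/K .$$

For large $n$ we have $Nh\le\ell\le2Nh$ and $b\asymp nc^2/K$. Divide $[0,1]$ into $K$ blocks of length $\ell$. In each block fix a grid of $m$ points that comes within $\ell/m$ of every point of the block. Put

$$q(z)=\frac\ell\mu\big(c-\omega(\ell|z|)\big)_+,\qquad\lambda=\frac{m\mu}{\sigma^2\ell},\qquad\eta=\sqrt{K/n}.$$

Then $\int q(z)\omega(\ell|z|)\,dz=c-s^2/\mu$ and $\|q\|^2=\ell s^2/\mu^2$.

Each block keeps its own exponential weights $\pi_r$, where $r$ counts the rounds played in that block. A round uses the $m$ points from Lemma 6, and (10) is replaced by

$$g_r(t)=\sum_jw_{rj}(t)\big(Y_{rj}+\omega(|x_{rj}-t|)\big)+\frac{\lambda\sigma^2}2\sum_jw_{rj}(t)^2 .$$

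After $R$ rounds in a block, its index is

$$\frac1R\Big(\max_t\sum_{r\le R}g_r(t)+\frac b\lambda\Big),$$

with the value $+\infty$ if $R=0$. We always play a block of largest index, until fewer than $m$ observations remain. These are taken anywhere.

Choose a grid point $t^*$ with $f(t^*)\ge M(f)-\omega(\ell/m)$. In each round played in its block,

$$f(t^*)-g_r(t^*)\le-\sum_jw_{rj}(t^*)\xi_{rj}-\frac{\lambda\sigma^2}2\sum_jw_{rj}(t^*)^2 .$$

So $\exp(\lambda\sum_r(f(t^*)-g_r(t^*)))$, with the sum over the rounds played there so far, is a supermartingale starting at $1$. By the maximal inequality, with probability at least $1-e^{-b}$ the index of this block never falls below $f(t^*)$. By (9), $\sum\xi_i^2\le4\sigma^2n$ with probability at least $1-e^{-n/2}$. Assume that both events occur.

Consider a block that is played $R+1$ times in all. Its index before its last round was at least $f(t^*)$. By (8),

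$$Rf(t^*)\le\sum_{r\le R}\pi_r(g_r)+\frac b\lambda+\frac{\log m}\eta+\frac\eta8\sum_{r\le R}(\operatorname{osc}g_r)^2.\tag{17}$$

Lemma 6 and the choice of $\lambda$ give

$$\pi_r(g_r)\le\frac1m\sum_jY_{rj}+c-\frac{s^2}\mu+\omega(\ell/m)+\Big(1+\frac2N\Big)\frac{s^2}{2\mu}.$$

Multiply (17) by $m$ and sum over the blocks. The terms $b/\lambda$ contribute at most $Kmb/\lambda=ns^2/(2\mu)$. Since $(\operatorname{osc}g_r)^2\le C(c^2+\sum_j\xi_{rj}^2)$, the last two terms of (17) contribute at most $C\sqrt{Kn}$.

At most $(K+1)m$ observations have not been counted. For each of them $M(f)-Y_i\le L+|\xi_i|$. As $K\le n$, the Cauchy–Schwarz inequality bounds their total contribution by $C\sqrt{Kn}$. Using $s^2/\mu\le c$, we conclude that

$$D_1\le c+\frac cN+2\omega(\ell/m)+C\sqrt{K/n}\le c\Big(1+\frac1N+2\Big(\frac{2N}m\Big)^\gamma+\frac C{\sqrt b}\Big).$$

Given $\varepsilon>0$, choose $N$ large and then $m$ large. Since $b\to\infty$ and $b=o(n)$, for large $n$ we have

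$$\sup_{f\in\Sigma}P_f\big(D_1>(1+\varepsilon)c\big)\le2e^{-nI(c)}.$$

Replace $c$ by $c/(1+\varepsilon)$, use (3), and let $\varepsilon\to0$. This proves the theorem for $k=1$.

For $k=2$, note that $P_f(|D_1-D_2|>\varepsilon c)\le2\exp(-n\varepsilon^2c^2/2\sigma^2)$ under every design. Because $I(c)=o(c^2)$, this probability is negligible in both the upper and the lower bound. □

Theorem 3 can be restated in terms of minimax quantiles [cf. Ma, Verchand and Samworth (2024)]. Let $\rho_n^{(k)}(\delta)$ be the infimum of those $x$ for which some design has $\sup_fP_f(nD_k>x)\le\delta$.

**COROLLARY.** *On $\mathbb T$ or $[0,1]$, if $\delta_n\to0$ and $\log(1/\delta_n)=o(n)$, then for $k=1,2$*

$$\rho_n^{(k)}(\delta_n)\sim n^{(\gamma+1)/(2\gamma+1)}\Big(\frac{(\gamma+1)(2\gamma+1)}{2\gamma^2}\,\sigma^2L^{1/\gamma}\log\frac1{\delta_n}\Big)^{\gamma/(2\gamma+1)}.$$

PROOF. The right side equals $nc_n$, where $nI(c_n)=\log(1/\delta_n)$. Apply Theorem 3 at the thresholds $(1\pm\varepsilon)c_n$. □

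## 5. Asymptotic minimaxity in several dimensions.

For the terminal losses $D_3$ and $D_4$, the constant at small thresholds can be found in every dimension. The closest earlier result is that of Hassidim, Kupfer and Singer (2020), on the leading constant for finding a nearly best one among many unrelated arms.

**THEOREM 4.** *Let the domain be $\mathbb T^d$ or $[0,1]^d$. If $c=c_n\to0$ and $nI(c_n)\to\infty$, then*

$$\beta_n^{(4)}(c_n)=-(1+o(1))\,I(c_n),\qquad\beta_n^{(3)}(c_n)=-(1+o(1))\,I(2c_n).$$

We need the median elimination procedure of Even-Dar, Mannor and Mansour (2006). We include the short argument for Gaussian noise.

**LEMMA 7.** *Let $0<\Delta\le\sigma$ and $b\ge1$. From any $k$ points one can select, with error probability at most $e^{-b}$, a point where $f$ is within $\Delta$ of its largest value on these points. At most $Ck\sigma^2b/\Delta^2$ observations are needed, where $C$ is an absolute constant.*

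PROOF. Let $\Delta_l=(3/4)^l\Delta/3$. At step $l\ge1$, observe each surviving point $\lceil8\sigma^2\Delta_l^{-2}\log(3\cdot2^le^b)\rceil$ times and keep the empirically better half, rounded up. Stop when one point remains.

The best surviving value drops by more than $\Delta_l$ only if the error at the best point is below $-\Delta_l/2$, or if at least half of the errors exceed $\Delta_l/2$. By the Gaussian tail bound and Markov's inequality, this has probability at most $2^{-l}e^{-b}$. Finally, $\sum\Delta_l=\Delta$, and the bound on the sample size follows from $\sum l(8/9)^l<\infty$. □

PROOF OF THEOREM 4. It suffices to prove the lower bounds on the torus and the upper bounds on the cube. Inequality (16) holds on $\mathbb T^d$ with the same proof. Since $a\le2c$ there, it gives the lower bound for $D_3$.

For $D_4$, use the notation of Lemma 3 with $a=(1+\varepsilon)c$. Let $\mathcal B$ be the ball of radius $(a/L)^{1/\gamma}$ about $\hat X$, and let $\alpha\to0$ be its volume. If $t\notin\mathcal B$, the loss under $f_t$ is $a>c$. Hence

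$$\sup_tP_{f_t}(D_4>c)\ge E_0\int_{\mathcal B^c}\Lambda_t\,dt .$$

The event $H\cap\{\int\Lambda_t\,dt\le4\}$ has $P_0$-probability at least $1/2$. On it, Jensen's inequality gives $\int_{\mathcal B}\log\Lambda_t\,dt\le\alpha\log(4/\alpha)$. By (12) and Jensen's inequality again,

$$\int_{\mathcal B^c}\Lambda_t\,dt\ge(1-\alpha)\exp\Big(-\frac{b+\sqrt{8b}+\alpha\log(4/\alpha)}{1-\alpha}\Big)=e^{-(1+o(1))b}.$$

Letting $\varepsilon\to0$ gives the lower bound.

For the upper bound, fix a small $\varepsilon>0$ and put $b=nI(c)$ and $h=(c/L)^{1/\gamma}$. Divide the cube into $K=\lceil N/h\rceil^d$ equal cells, where $N$ is a large constant depending on $\varepsilon$. Observe $f$ at each center $x_j$ exactly $\lfloor(1-\varepsilon)n/K\rfloor$ times. This number is of order $b/c^2$ and tends to infinity. The sample means are $\bar Y_j=f(x_j)+\zeta_j$, with independent errors of variance $\tau^2\asymp c^2/b$.

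Let $S$ consist of the $k=\lceil K/b+\sqrt K\rceil$ centers with the largest sample means. Let $S'$ consist of all centers within distance $h$ of $S$ or of the boundary. Then $|S'|=O(k+hK)=o(K)$. Apply Lemma 7 to $S'$ with $\Delta=\varepsilon c$, and call the result $\hat X$. This takes $o(Kb/c^2)=o(n)$ observations.

If $N$ is large, some center $x^*$ has $f(x^*)\ge M(f)-\varepsilon c$. If $x^*$ is within $h$ of the boundary, it belongs to $S'$. Otherwise put $p_j=(c-\omega(|x_j-x^*|))_+$. The Hölder condition gives

$$\sum_jp_j\big(\bar Y_j-f(x^*)+c\big)\ge\sum_jp_j^2+\sum_jp_j\zeta_j .$$

The right side is negative with probability at most $\exp(-\sum p_j^2/2\tau^2)$. For large $N$ and $n$ this is at most $e^{-(1-2\varepsilon)b}$, because $K^{-1}\sum p_j^2$ is a Riemann sum for $s(c)^2$ with mesh at most $h/N$. Outside this event, some center within $h$ of $x^*$ has $\bar Y_j\ge f(x^*)-c$. Then either $x^*\in S'$, or every center in $S$ has sample mean at least $f(x^*)-c$.

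The probability that $k$ of the errors $\zeta_j$ exceed $\varepsilon c$ is at most

$$(eK/k)^k\exp\big(-k\varepsilon^2c^2/2\tau^2\big)=o(e^{-b}),$$

since $K/k\le b$ and $k\to\infty$. Outside these two exceptional events, $S'$ contains a point where $f\ge M(f)-(1+2\varepsilon)c$. Therefore

$$\sup_{f\in\Sigma}P_f\big(D_4>(1+3\varepsilon)c\big)\le3e^{-(1-2\varepsilon)b}$$

for large $n$. By (3), this proves the assertion for $D_4$.

For $D_3$, run the same procedure with $2c$ in place of $c$. Then take $\lfloor\varepsilon n/2\rfloor$ further observations at $\hat X$, and let $\hat M$ be their mean plus $c$. This mean differs from $f(\hat X)$ by more than $\varepsilon c$ with probability $o(e^{-nI(2c)})$. Thus $D_3\le(1+7\varepsilon)c$ outside an event of probability at most $4e^{-(1-2\varepsilon)nI(2c)}$. □

Lemma 1 uses the ordering of points in one dimension. Some restriction on the dimension is indeed necessary for the cumulative regret.

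**THEOREM 5.** *Let the domain be $\mathbb T^7$ and let $\gamma=L=1$. There are $\kappa<1$ and a sequence $c_l\to0$ such that, for every $l$,*

$$\liminf_{n\to\infty}\beta_n^{(1)}(c_l)\ge-\kappa I(c_l).$$

PROOF. Let $\psi(x)=(1-|x|)_+$ on $\mathbb R^7$, and put $F_k(\theta)=\int\psi(x)^k\cos(\theta x_1)\,dx$ for $k=1,2$. The integral of $\psi^k$ over $x_2,\dots,x_7$ is proportional to

$$\int_{|x_1|}^1(1-r)^k\,r\,(r^2-x_1^2)^2\,dr,\qquad|x_1|\le1.$$

This is a polynomial in $|x_1|$ with no odd term of degree below $7$ and with a zero of exact order $k+3$ at $1$. Integration by parts gives, with nonzero constants $C_1$ and $C_2$,

$$F_1(\theta)=C_1\theta^{-5}\sin\theta+O(\theta^{-6}),\qquad F_2(\theta)=C_2\theta^{-6}\cos\theta+O(\theta^{-7}).$$

We can therefore fix a large $\theta$ with $F_2(\theta)=0$ for which $F_1(\theta)$, $F_2(2\theta)$ and $F_2(4\theta)$ are all nonzero.

Take $c=c_l=\theta/(2\pi l)$, with $l$ so large that $c<1/4$. Measure distances and function values in units of $c$. The threshold is then $1$, and the torus has side $1/c$. Put $y(x)=\varepsilon\cos(\theta x_1)$, which is periodic and is $1$-Lipschitz for small $\varepsilon$. For a probability measure $\nu$ on the torus define

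$$f_t(x)=\max\Big(y(x),\ 1+\int y\,d\nu-|x-t|\Big),\qquad\Gamma(t)=\int(f_t-y)^2\,d\nu .$$

With $u=\int y\,d\nu-y$ we have

$$(f_t-y)^2(x)=\psi(x-t)^2+2\psi(x-t)u(x)+O(\varepsilon^2)1_{\{|x-t|\le2\}}.$$

Consequently, for integers $j\ge0$,

$$\int\Gamma(t)\cos(j\theta t_1)\,dt=F_2(j\theta)\int\cos(j\theta x_1)\,d\nu+2F_1(j\theta)\int u\cos(j\theta x_1)\,d\nu+O(\varepsilon^2).\tag{18}$$

All constants here and below are independent of $\nu$ and $l$. In particular, $\int\Gamma=F_2(0)+O(\varepsilon^2)$.

Suppose that $\min\Gamma\ge c^7(F_2(0)-\varepsilon^{3/2})$. The nonnegative function $\Gamma-\min\Gamma$ then has integral $O(\varepsilon^{3/2})$. So the left side of (18) is $O(\varepsilon^{3/2})$ for $j\ge1$.

Taking $j=1$ shows that $\cos(\theta x_1)$ has variance $O(\sqrt\varepsilon)$ under $\nu$. The same is then true of $\cos(2\theta x_1)$. Taking $j=2$ and $j=4$ shows that $\cos(2\theta x_1)$ and $\cos(4\theta x_1)$ have means $O(\varepsilon)$. For small $\varepsilon$ these facts contradict the identity $\cos4z=2\cos^22z-1$.

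Fix such an $\varepsilon$ and a number $\kappa$ with $1-\varepsilon^{3/2}/F_2(0)<\kappa<1$. Return to the original units. Raising the cones slightly and using compactness, we obtain a finite $\mathcal F\subset\Sigma$ that contains, for each $\nu$, a function with

$$M(f)>c+\int y\,d\nu,\qquad\int(f-y)^2\,d\nu\le\kappa\,s(c)^2 .$$

Let $A_f$ be the event that these inequalities and $\bar Y\le\int y\,d\nu$ hold for the empirical distribution $\nu$ of the $X_i$. Then $P_y(\bigcup A_f)=1/2$, and $D_1>c$ on $A_f$ when $f$ is the regression function. Lemma 4 completes the proof. □

## 6. Discussion.

In Korostelev's problem, $n$ observations per unit length determine one prescribed value of $f$ to within $c$, with error exponent $I(c)$. By Theorem 1, a sequential design on the circle can keep the average of all $n$ observations above $M(f)-c$ with the same exponent, although the location of the maximum is unknown. Theorems 3 and 4 show that in one dimension this is, to first order at small thresholds, no harder than naming one good point at the end. In dimension seven, Theorems 4 and 5 show that it is strictly harder along a sequence of thresholds.

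The efficient estimator in Theorem 2 is the sample mean plus a constant. All the nonparametric work is done by the design. Like the efficient kernel estimators of Korostelev (1996), our designs depend on $c$, $\gamma$ and $L$.

The upper bounds use the noise only through independence and the inequality $Ee^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$. The constants in Theorems 1–4 are therefore also minimax over all error laws that satisfy it.

Several cases remain open. At a fixed threshold we do not have the exact exponent for $D_4$, or for an interval, where the endpoints matter. The proofs use nonnegative kernels and a concave $\omega$, and they do not cover $\gamma>1$. Theorem 3 requires $\delta\to0$, so it does not give the constant in the expected regret. We also do not know the smallest dimension in which the formula of Theorem 1(i) fails.

## REFERENCES

AGRAWAL, R. (1995). The continuum-armed bandit problem. *SIAM J. Control Optim.* **33** 1926–1951.

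AUER, P., ORTNER, R. and SZEPESVÁRI, C. (2007). Improved rates for the stochastic continuum-armed bandit problem. In *Proc. 20th Conference on Learning Theory* 454–468.

BUBECK, S., LEE, Y. T. and ELDAN, R. (2017). Kernel-based methods for bandit convex optimization. In *Proc. 49th ACM Symposium on Theory of Computing* 72–85.

BUBECK, S., STOLTZ, G. and YU, J. Y. (2011). Lipschitz bandits without the Lipschitz constant. In *Algorithmic Learning Theory* 144–158. Springer, Berlin.

CESA-BIANCHI, N. and LUGOSI, G. (2006). *Prediction, Learning, and Games*. Cambridge Univ. Press.

EVEN-DAR, E., MANNOR, S. and MANSOUR, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* **7** 1079–1105.

GERCHINOVITZ, S. and LATTIMORE, T. (2016). Refined lower bounds for adversarial bandits. *Adv. Neural Inf. Process. Syst.* **29**.

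HASSIDIM, A., KUPFER, R. and SINGER, Y. (2020). An optimal elimination algorithm for learning a best arm. *Adv. Neural Inf. Process. Syst.* **33**.

HAYASHI, M. (2009). Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Trans. Inform. Theory* **55** 3807–3820.

KLEINBERG, R. (2004). Nearly tight bounds for the continuum-armed bandit problem. *Adv. Neural Inf. Process. Syst.* **17**.

KOMIYAMA, J., TSUCHIYA, T. and HONDA, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *Adv. Neural Inf. Process. Syst.* **35**.

KOROSTELEV, A. (1996). A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *Ann. Statist.* **24** 1075–1083.

LAI, T. L. and ROBBINS, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. in Appl. Math.* **6** 4–22.

LEPSKI, O. V. (1993). Estimation of the maximum of a nonparametric signal to within a constant. *Theory Probab. Appl.* **38** 152–158.

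MA, T., VERCHAND, K. A. and SAMWORTH, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

NITINAWARAT, S., ATIA, G. K. and VEERAVALLI, V. V. (2013). Controlled sensing for multihypothesis testing. *IEEE Trans. Automat. Control* **58** 2451–2464.

PAQUIER, T., TSYBAKOV, A. B., PORTIER, F. and KALAN, M. M. (2026). Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678.

PUHALSKII, A. and SPOKOINY, V. (1998). On large-deviation efficiency in statistical inference. *Bernoulli* **4** 203–272.

RUSSO, D. and VAN ROY, B. (2016). An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.* **17**(68) 1–30.

SIMCHI-LEVI, D., ZHENG, Z. and ZHU, F. (2023). Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk. arXiv:2304.04341.

WANG, Y., BALAKRISHNAN, S. and SINGH, A. (2018). Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586.

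YANG, S.-S. (1981). Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. *J. Amer. Statist. Assoc.* **76** 658–662.

ZHAO, R. (2026). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.
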